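\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{On the instability of the explicit-implicit discretization of the Euler-Lagrange ODE: rigidity on the line and cycles in regularized logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The explicit-implicit Euler discretization of the Euler-Lagrange ODE of order $p=2$ is the heavy-ball method with momentum $1-3/k$. It is stable on quadratics, and it has been suggested that linearization should explain its behavior on other objectives. We prove that on the line its stability characterizes quadratics. If $f:\R\to\R$ is real analytic, strongly convex and $L$-smooth, then the method converges from every initial state for all sufficiently small step sizes if and only if $f$ is quadratic. For constant momentum, analyticity is not needed: every non-quadratic, strongly convex, $L$-smooth $C^2$ function on the line makes the heavy-ball method cycle for some arbitrarily small step sizes and suitable momenta in $(0,1)$. This second statement extends to every dimension if a preconditioner and a linear term may also be chosen. Finally, for every $\ell_2$-regularized logistic regression problem with nonzero data, and all but countably many step sizes in the linearly stable range, the explicit-implicit method is attracted to cycles from an open set of initial states of infinite volume. In all of these results the initial velocity is allowed to be nonzero.
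\end{abstract}

\section{Introduction}
Continuous-time models have become a standard way to think about acceleration. Su et al.\ identified the ODE behind Nesterov's method \cite{su}, and Wibisono et al.\ placed it in a family of Euler-Lagrange equations that minimize any convex function at the rate $O(1/t^p)$ \cite{wwj}. Walker and Zhang examined the simplest practical discretization of this family, the explicit-implicit Euler scheme \cite{wz}. By freezing its coefficients and computing eigenvalues, they found it stable on quadratics for $p=2$ and located the onset of divergence for $p>2$. They proposed treating other objectives by linearizing the gradient, and asked for an analysis beyond quadratics.

There are good reasons to expect such an extension. The scheme is symplectic up to damping, and symplectic integrators have been advocated because they preserve continuous-time behavior over long times \cite{bjw,fjv,mj}. Orvieto proved an $O(1/k^2)$ rate for a scheme of this type on convex quadratics, as a first step toward general objectives \cite{orv1}. For constant momentum, he recently obtained accelerated rates beyond quadratics, with parameters that depend on higher derivatives and on the initial error \cite{orv2}.

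On the negative side, Lessard et al.\ found a function on which Polyak's tuning of the heavy-ball method cycles \cite{lrp}. Goujaud et al.\ ruled out worst-case acceleration for every constant tuning \cite{gtd}, Fotopoulos et al.\ did so in dimension one \cite{fhda}, and Ma and Zhang treated time-varying parameters \cite{mz}. In each of these works the objective is built to defeat the method. They leave open whether failure is a feature of specially constructed functions. We reverse the order of the quantifiers. The objective is given, and we ask whether the quadratic stability theory holds for it.

\subsection{Problem Setting}
Fix $0<\mu\le L$. Let $\cF_d$ be the set of $f\in C^2(\R^d)$ with $\mu I\preceq\nabla^2f\preceq LI$ everywhere, and let $x^*$ denote the minimizer of $f$. A method is \emph{globally convergent} on $f$ if $x_k\to x^*$ from every initial state, meaning every initial position and velocity. A \emph{cycle} is a nonconstant periodic trajectory.

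\subsection{The Continuous Time Equation}
In the Euclidean setting, the Euler-Lagrange ODE with parameters $p\ge2$ and $C>0$ is the system
\begin{equation}\label{eq:ode}
\dot X=\frac pt(Z-X),\qquad \dot Z=-Cpt^{p-1}\nabla f(X).
\end{equation}
The energy $Ct^p(f(X)-f(x^*))+\frac12|Z-x^*|^2$ does not increase \cite{wwj}. Hence \eqref{eq:ode} is globally convergent on every $f\in\cF_d$, from any starting time $t_0>0$.

\subsection{Discretization Schemes}
With step $\delta$ and $t=\delta k$, the explicit-implicit scheme is
\[
x_{k+1}=x_k+\frac pk(z_k-x_k),\qquad z_k=z_{k-1}-Cp\delta^pk^{p-1}\nabla f(x_k).
\]
Eliminating $z_k$ gives the heavy-ball recursion
\begin{equation}\label{eq:hb}
x_{k+1}=x_k+\beta_k(x_k-x_{k-1})-s_k\nabla f(x_k),
\end{equation}
with $\beta_k=1-(p+1)/k$ and $s_k=Cp^2\delta^pk^{p-2}$. The stability condition of \cite{wz} reads $k>p$ and $s_kL<4$. We use three versions of \eqref{eq:hb}, each with constant $s_k=s$.
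\begin{enumerate}[label=(\alph*)]
\item The \emph{explicit-implicit method} is the case $p=2$, the only order for which the stability condition can hold forever. Here $s=4C\delta^2$ and $\beta_k=1-3/k$ for $k\ge4$. The initial state is $(x_3,z_3)$, or equivalently $(x_3,x_4)$.
\item The \emph{frozen method} has $\beta_k=\beta\in(0,1)$. It arises for any $p$ by freezing the coefficients at an index $k>p+1$, and it is Polyak's method.
\item The \emph{undamped method} has $\beta_k=1$. It serves only as a tool.
\end{enumerate}

\subsection{Our Contribution}
The table summarizes what we prove for objectives in $\cF_d$. Its first row is known and is included for comparison.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{4.2cm}|p{5.1cm}|p{5.3cm}|}
\hline
Objective & Frozen method & Explicit-implicit method\\ \hline
Quadratic & globally convergent if $sL<2(1+\beta)$ & globally convergent if $sL<4$\\ \hline
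Any non-quadratic, $d=1$ (Theorem \ref{thm:main}) & cycles for some arbitrarily small $s$ and some $\beta$ & if $f$ is analytic, not globally convergent for some arbitrarily small $s$\\ \hline
Any non-quadratic, any $d$ (Corollary \ref{cor:dim}) & the same, after choosing a preconditioner and a linear term & not addressed\\ \hline
Regularized logistic regression, any $d$ (Theorem \ref{thm:log}) & attracting cycles for all but countably many $s<4/\mu$, with $\beta$ near $1$ & attracted to cycles from an open set of states, for all but countably many $s<4/\mu$\\ \hline
\end{tabular}
\end{center}
Theorem \ref{thm:main} is a converse to the $p=2$ theorem of \cite{wz}. Within $\cF_1$, global convergence for all small steps cannot be extended to a single analytic function beyond the quadratics. We assume nothing about the condition number, nor about $f''$ at infinity beyond $\mu\le f''\le L$.

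Several ideas come from Hamiltonian dynamics. Radially displaced curves go back to Poincar\'e and Birkhoff, and the comparison of actions to Poincar\'e and Melnikov. Avila et al.\ used the fact that a curve of periodic points makes a Fourier coefficient quadratically small in their work on nearly circular billiards \cite{adk}. Arnaud et al.\ exploited analytic dependence of such curves on a parameter \cite{ams}. Our barrier argument follows the theory of monotone recurrences \cite{ang}, and Section \ref{sec:log} uses a dual action principle and Krein's stability criterion \cite{eke}. For an individual step size, the undamped method can be integrable on a non-quadratic function \cite{suris}. The main new step is Proposition \ref{prop:gap}, a rigidity statement for small steps that requires no closeness to a quadratic.

\section{Our Approach}\label{sec:approach}
We begin with the identity behind the quadratic theory. For states $e=(a,b)$ and $e'=(a',b')$ in $\R^{2d}$, put $[e,e']=\langle a,b'\rangle-\langle b,a'\rangle$. The derivative of one step of \eqref{eq:hb} is
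\[
J(a,b)=\big(b,\ (1+\beta_k-s\nabla^2f(x_k))b-\beta_ka\big),
\]
and symmetry of the Hessian gives $[Je,Je']=\beta_k[e,e']$. If $M$ is a product of such derivatives and $\lambda$ is the product of their momenta, then
\begin{equation}\label{eq:form}
Q_M(e):=[e,Me]\qquad\text{satisfies}\qquad Q_M(Me)=\lambda\,Q_M(e).
\end{equation}

\begin{proposition}\label{prop:quad}
On a quadratic $f\in\cF_d$, the frozen method is globally convergent if $0<sL<2(1+\beta)$, and the explicit-implicit method is globally convergent if $0<sL<4$.
\end{proposition}
\begin{proof}
Diagonalize, so that $f(x)=\kappa x^2/2$ with $\mu\le\kappa\le L$. The first statement holds because both roots of $r^2-(1+\beta-s\kappa)r+\beta$ lie in the open unit disk. For the second, \eqref{eq:form} shows that step $k$ multiplies the form $\beta_ka^2-(1+\beta_k-s\kappa)ab+b^2$ by $\beta_k$. These forms converge to a positive definite form, and consecutive ones differ by $O(k^{-2})$. Thus $x_k^2=O(\prod_{4\le j\le k}\beta_j)=O(k^{-3})$.
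\end{proof}

For the rest of this section let $f\in\cF_1$, normalized by $x^*=0$ and $f(0)=0$. Implied constants depend only on $\mu$ and $L$. Write $u=(x,v)$ and $H(u)=v^2/2+f(x)$, and let $\varphi_t$ be the flow of $\ddot X=-f'(X)$. The orbit of energy $E$ has a period $T(E)$ and encloses the area $I(E)=\oint\dot X^2dt\asymp E$, with $I'=T$. Sturm comparison gives $2\pi/\sqrt L\le T\le2\pi/\sqrt\mu$. The implicit function theorem, applied where the orbit crosses $x=0$, shows that $T$ is $C^1$ with $|T'(E)|\lesssim1/E$, and that $T$ is analytic if $f$ is.

For a step $h$ and a friction $\gamma$ of either sign, define $F_{h,\gamma}(x,v)=(x^+,v^+)$ by
\[
\bar v=(1-\gamma h)v-\tfrac h2f'(x),\qquad x^+=x+h\bar v,\qquad v^+=\bar v-\tfrac h2f'(x^+).
\]
The positions along an orbit satisfy \eqref{eq:hb} with $\beta=1-\gamma h$ and $s=h^2(1+\beta)/2$. The map $F_h:=F_{h,0}$ is the area-preserving St\"ormer-Verlet map. We look at $n$ steps that make about one revolution:
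\[
P(u,\tau,\gamma)=F_{h,\gamma}^{\,n}(u),\qquad h=\frac{T(H(u))+\tau}{n}.
\]
The failure to close up is measured by $A=\det(u,P)$ and $B=H(P)-H(u)$.

\begin{proposition}\label{prop:signs}
Fix a sufficiently small $\tau_0=\tau_0(\mu,L)>0$ and let $\gamma_0=\tau_0^2$. For all $n\ge n_1(\mu,L)$, $u\ne0$, $|\tau|\le\tau_0$ and $|\gamma|\le\gamma_0$,
\begin{enumerate}[label=(\alph*)]
\item $P=u$ if and only if $A=B=0$;
\item $\mp A>0$ when $\tau=\pm\tau_0$, and $\mp B>0$ when $\gamma=\pm\gamma_0$;
\item if $\gamma=0$ and $A=0$, then $|\tau|\lesssim1/n$.
\end{enumerate}
\end{proposition}
\begin{proof}
The field $(v,-f'(x)-\gamma v)$ is globally Lipschitz and vanishes at $0$. One step of $F_{h,\gamma}$ differs from its flow by $O(h^2|u|)$, so the first $n$ steps differ from it by $O(|u|/n)$. This flow is within $O(|\gamma||u|)$ of $\varphi_t$, and $\dot H=-\gamma v^2$ along it. Therefore $|P-u|<|u|$ and
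\begin{align*}
A&=-\tau\,(xf'(x)+v^2)+O\big((\tau^2+|\gamma|+1/n)|u|^2\big),\\
B&=-\gamma\, I(H(u))+O\big((|\gamma\tau|+\gamma^2+1/n)|u|^2\big).
\end{align*}
This gives (b) and (c). If $A=0$, then $P$ is a positive multiple of $u$. Since $H$ is strictly increasing along rays, (a) follows.
\end{proof}

\begin{definition}
Let $\cD=(\R^2\setminus\{0\})\times[-\tau_0,\tau_0]$ and $Z_n=\{(u,\tau)\in\cD:P(u,\tau,0)=u\}$. A \textbf{gap of order $n$} is a continuous path in $\cD\setminus Z_n$ from the face $\tau=-\tau_0$ to the face $\tau=\tau_0$.
\end{definition}

For a quadratic and large $n$ there is no gap, because one step size makes every undamped trajectory $n$-periodic. No other function behaves this way.

\begin{proposition}\label{prop:gap}
If $f\in\cF_1$ is not quadratic, then it has gaps of order $n$ for infinitely many $n$.
\end{proposition}
\begin{proof}[Proof Outline]
The complete proof is in Appendix \ref{app}.

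\noindent\textbf{Step 1.} If there is no gap of order $n$, then almost every energy carries a continuum of undamped cycles, all with the same action.

\noindent\textbf{Step 2.} Comparing these cycles with samples of the ODE orbit $X$ shows that the $n$th Fourier coefficient of $f(X)$ is of second order in the sampling error.

\noindent\textbf{Step 3.} Used at two energies, this gives a H\"older estimate for $f''$ at the scale of the orbit. Letting the energy grow shows that $f''$ is constant.
\end{proof}

We use two topological facts. The \emph{Poincar\'e-Miranda theorem} says that a continuous map from a box in $\R^m$ to $\R^m$ has a zero if, for each $i$, its $i$th component is positive on one of the two $i$th faces and negative on the other. If such a map depends continuously on a parameter in a compact interval, then its zero set contains a compact connected set on which the parameter takes every value. This is the form of \emph{Browder's theorem} \cite{browder} that we need.

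\section{Explicit-Implicit Euler Method on the Line}

\begin{theorem}\label{thm:main}
Let $f\in\cF_1$ be non-quadratic, and let $s_0>0$.
\begin{enumerate}[label=(\alph*)]
\item There are $s\in(0,s_0)$ and $\beta\in(0,1)$ for which the frozen method has a cycle.
\item If $f$ is real analytic, then for every $s$ in some nonempty open subinterval of $(0,s_0)$, the explicit-implicit method has a bounded trajectory that does not converge to $x^*$. The same holds for any nonzero momenta $\beta_k\to1$.
\end{enumerate}
In particular, an analytic $f\in\cF_1$ is quadratic if and only if the explicit-implicit method is globally convergent on it for all sufficiently small $\delta$.
\end{theorem}

\begin{proof}[Proof of (a)]
Take a gap of large order $n$, parametrized by $t\in[0,1]$. By Proposition \ref{prop:signs} and the Poincar\'e-Miranda theorem, $(A,B)$ vanishes at some $(t,\gamma)\in[0,1]\times[-\gamma_0,\gamma_0]$. The gap avoids $Z_n$, so $\gamma\ne0$. We obtain a periodic trajectory with $s=O(n^{-2})$ and $\beta=1+O(1/n)$, $\beta\ne1$. It is nonconstant because $u\ne0$. If $\beta>1$, divide
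\[
x_{k+1}-(1+\beta)x_k+\beta x_{k-1}=-sf'(x_k)
\]
by $\beta$. This shows that the reversed sequence is a cycle with parameters $s/\beta$ and $1/\beta$.
\end{proof}

\begin{proof}[Proof of (b)]
A gap may lie very far from the minimizer. We use analyticity to transfer its effect to a fixed annulus, where we can build a trap. Constants in this proof may depend on $f$.

\medskip\noindent\textbf{Step 1. The numerical period depends on the energy.}\\
We use the modified Hamiltonian of the St\"ormer-Verlet method \cite[Chapter IX]{hlw}:
\[
\tilde H=H+h^2\big(\tfrac1{12}f''(x)v^2-\tfrac1{24}f'(x)^2\big).
\]
Its flow satisfies $F_h^n=\tilde\varphi_{nh}+O(h^4)$ in $C^1$ on compact sets, for bounded $nh$. Integration by parts over the orbit of energy $E$ gives
\[
W(E):=\oint\ddot X^2dt=\oint f''(X)\dot X^2dt.
\]
The curve $\tilde H=E$ thus encloses the area $I(E)-h^2W(E)/24+O(h^4)$, and its period is
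\[
\tilde T(E)=T(E)-\tfrac{h^2}{24}W'(E)+O(h^4).
\]
These expansions can be differentiated in $E$ on compact subsets of $(0,\infty)$.

Suppose that $T$ and $W'$ are both constant. Then $I$ and $W$ are proportional to $E$, and letting $E\to0$ gives $W/I=f''(0)=(2\pi/T)^2$. This is equality in Wirtinger's inequality for $\dot X$. Every $\dot X$ is then a sinusoid of period $T$, and $\dddot X=-f''(X)\dot X$ shows that $f$ is quadratic. Since it is not, there is an interval $[E_1,E_2]\subset(0,\infty)$ on which $|\tilde T'|\ge ch^2$ for small $h$, with $c>0$. Shrink it so that $T$ varies by less than $\tau_0/2$ on it.

\medskip\noindent\textbf{Step 2. A curve that moves radially.}\\
Let $n$ be a large order of a gap. Choose $h_*$ with $nh_*=\tilde T((E_1+E_2)/2)$, and let $h$ be close to $h_*$. In polar coordinates on the annulus $E_1\le\tilde H\le E_2$, write $F_h^n(\theta,r)=(\theta',r')$, with $\theta'-\theta$ small. We have $\tilde\varphi_{nh}(u)=\tilde\varphi_{\eta(u)}(u)$, where $\eta=nh-\tilde T\circ\tilde H$. The angular velocity $\dot\theta$ of the flow is bounded away from zero.

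On the two boundary curves, $\eta$ has opposite signs and $|\eta|\gtrsim h^2$. Hence every ray contains a point with $\theta'=\theta$. At any such point $\eta=O(h^4)$, and so
\[
\partial_r\theta'=-\dot\theta\;\tilde T'\,\partial_r\tilde H+O(h^4).
\]
This is nonzero and has a fixed sign. The point on each ray is therefore unique, and these points form an analytic closed curve $\Gamma_h$ of the form $r=r_0(\theta)$. Its image is a curve $r=r_0(\theta)+\Delta_h(\theta)$ that encloses the same area. Either $\Delta_h\equiv0$, or $\Delta_h$ takes both signs.

\medskip\noindent\textbf{Step 3. For some $h$ near $h_*$, $\Delta_h\not\equiv0$.}\\
Suppose otherwise, and fix $u_0\in\Gamma_{h_*}$. As $n\to\infty$, $P(u,\tau,0)$ converges to $\varphi_\tau(u)$ in $C^1$ on compact sets. Thus $\partial_\tau A<0$ over the annulus when $\gamma=0$, and $A=0$ has a unique, analytic solution $\tau=\tau(u)$ there. Every $u$ near $u_0$ lies on the curve $\Gamma_h$ whose step corresponds to $\tau(u)$. By our supposition, $Z_n$ coincides over a neighborhood of $u_0$ with the graph of $\tau(u)$.

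Pass to the coordinates $(\log r,\theta,\tau)\in\R^2\times[-\tau_0,\tau_0]$, and lift a gap to a path $g_1$. Replacing it by a Bernstein approximation, we may assume that $g_1$ is polynomial. Let $g_0$ be the vertical segment over $u_0$. Consider
\[
\Psi(\lambda,t)=|P(u,\tau,0)-u|^2\quad\text{evaluated at }(1-\lambda)g_0(t)+\lambda g_1(t).
\]
This function is analytic near the square $[0,1]^2$. It has no zeros on the sides $t=0$, $t=1$ and $\lambda=1$. Near the side $\lambda=0$, its zero set is a single arc that crosses the side transversally.

Near each of its points, the zero set of a nonzero real analytic function of two variables consists of that point and an even number of half-branches \cite{sullivan}. The zeros of $\Psi$ in the square therefore form a finite graph with exactly one vertex of odd degree. This is impossible.

\medskip\noindent\textbf{Step 4. A trap that survives damping.}\\
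Fix $h$ as in Step 3. Reversing the orientation of $\theta$ if needed, assume $\partial_r\theta'>0$ on $\Gamma_h$. The periodic analytic function $\Delta_h$ takes both signs, so it has an isolated zero $\theta_*$ where it passes from negative to positive. The corresponding point $u_*\ne0$ is fixed by $F_h^n$.

Take a short interval $\Theta=[\theta_-,\theta_+]$ with $\theta_*$ in its interior. For $\theta,\theta'\in\Theta$, the implicit function theorem gives radii $r^\pm(\theta,\theta')$ near $r_0(\theta_*)$ with $F_h^n(\theta,r^-)=(\theta',r^+)$. The Jacobian determinant $\mathcal J$ of $F_h^n$ in these coordinates is positive, so
\[
\partial_{\theta'}r^-=1/\partial_r\theta'>0,\qquad \partial_\theta r^+=-\mathcal J/\partial_r\theta'<0.
\]
Thus $R(a,\theta,b)=r^+(a,\theta)-r^-(\theta,b)$ decreases in $a$ and in $b$, and $R(\theta,\theta,\theta)=\Delta_h(\theta)$. For all $a,b\in\Theta$,
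\begin{equation}\label{eq:barrier}
R(a,\theta_-,b)\le\Delta_h(\theta_-)<0<\Delta_h(\theta_+)\le R(a,\theta_+,b).
\end{equation}

Now identify the state $(x_{k-1},x_k)$ with $u=(x_k,\ (x_k-x_{k-1})/h-\frac h2f'(x_k))$. Let $P_j$ be the composition of the steps $jn\le k<(j+1)n$ of \eqref{eq:hb}. If $s$ is close enough to $h^2$ and $j\ge j_0$ with $j_0$ large, then $P_j$ is as close to $F_h^n$ in $C^1$ near $u_*$ as we wish. It then has functions $r_j^\pm$ close to $r^\pm$. The signs in \eqref{eq:barrier} persist for $R_j(a,\theta,b)=r_{j-1}^+(a,\theta)-r_j^-(\theta,b)$.

For any $j_1>j_0+1$, set $\theta_{j_0}=\theta_{j_1}=\theta_*$. The Poincar\'e-Miranda theorem gives $\theta_j\in\Theta$ with $R_j(\theta_{j-1},\theta_j,\theta_{j+1})=0$ for $j_0<j<j_1$. Letting $j_1\to\infty$ along a diagonal subsequence gives a solution for all $j>j_0$. The points $u_j=(\theta_j,r_j^-(\theta_j,\theta_{j+1}))$ satisfy $u_{j+1}=P_j(u_j)$ and stay near $u_*$. This trajectory is bounded and does not converge to the minimizer. Every step with $\beta_k\ne0$ is invertible, so the trajectory extends back to an initial state. Since $h^2=O(n^{-2})$, this proves (b). The last sentence of the theorem follows from (b) and Proposition \ref{prop:quad}.
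\end{proof}

Theorem \ref{thm:main} applies unchanged to radial functions and to sums of functions of one coordinate, by restriction to an invariant line. For other functions we allow a linear term and a quadratic distance generating function, which acts as a preconditioner.

\begin{corollary}\label{cor:dim}
Let $f\in\cF_d$ be non-quadratic, and let $s_0>0$. There are a matrix $0\prec U\preceq I$, a vector $b$, and parameters $s\in(0,s_0)$ and $\beta\in(0,1)$ for which
\[
x_{k+1}=x_k+\beta(x_k-x_{k-1})-sU(\nabla f(x_k)-b)
\]
has a cycle.
\end{corollary}
\begin{proof}
If $f$ were quadratic on every line, all its third distributional derivatives would vanish by polarization. So we can choose orthonormal affine coordinates $x=(y,z)\in\R\times\R^{d-1}$ such that $f(\cdot,0)$ is not quadratic and is minimized at $0$. Fix a gap of large order $n$ for this restriction, and let $U=\operatorname{diag}(1,\eps I)$.

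Take as unknowns the pair $(t,\gamma)$ from the proof of Theorem \ref{thm:main}(a) and an $n$-periodic sequence $(z_k)$ of mean zero. Compute $y_k$, $A$ and $B$ as before, using the force $\partial_yf(\cdot,z_k)$ at the $k$th position. Let $b=(0,b_z)$, where $b_z$ is the mean of $\nabla_zf(y_k,z_k)$ over $0\le k<n$. The operator $z\mapsto z_{k+1}-(1+\beta)z_k+\beta z_{k-1}$ is invertible on periodic sequences of mean zero. The equations for $z$ thus take the form $z-\eps K(t,\gamma,z)=0$, with $K$ continuous.

Restrict $z$ to a small cube about $0$, and then take $\eps$ small. The Poincar\'e-Miranda theorem applies to $(A,B,z-\eps K)$. As the cube shrinks, the solutions accumulate only at solutions of the one-dimensional problem. Hence they are eventually nonconstant and have $\gamma\ne0$. Reverse time if $\beta>1$.
\end{proof}

\section{Explicit-Implicit Euler Method for Regularized Regression}\label{sec:log}
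For the standard regression losses we can say more. The next result holds in every dimension, for almost every step size in the stated range, and on an open set of initial states.

\begin{theorem}\label{thm:log}
Let $f(x)=\frac\mu2|x|^2+\sum_{i=1}^N\ell_i(\langle a_i,x\rangle)$ on $\R^d$, with $N\ge1$ and all $a_i\ne0$. Suppose that each $\ell_i$ is $C^\infty$, convex and not affine, and that $t^2\ell_i''(t)\to0$ as $|t|\to\infty$. Let $s\in(0,4/\mu)$ be such that $\phi=\arccos(1-s\mu/2)$ is an irrational multiple of $\pi$. Then for every $R>0$ there is a cycle $(c_k)$ of the undamped method, with $\min_k|c_k-x^*|>R$, that has the following properties.
\begin{enumerate}[label=(\alph*)]
\item The explicit-implicit method satisfies $x_k-c_k\to0$ for an open set of initial states of infinite Lebesgue measure.
\item For every $\beta<1$ sufficiently close to $1$, the frozen method has an attracting cycle near $(c_k)$.
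\end{enumerate}
\end{theorem}

The hypotheses cover the logistic, log-cosh and pseudo-Huber losses. The range of $s$ contains the whole linearly stable range $sL<4$, apart from a countable set.

\begin{proof}
\textbf{Step 1. A cycle for the limiting slopes.}\\
Write $\ell(x)=\sum_i\ell_i(\langle a_i,x\rangle)$. The limits $\ell_i'(\pm\infty)=m_i\pm w_i$ exist, with $w_i>0$, and are approached at the rate $o(1/|t|)$. Continued fractions give infinitely many integers $m,n$ with
\[
0<\alpha:=2\pi m-n\phi<2\pi/n.
\]
In Steps 1 and 2, $n\to\infty$ along this sequence, and constants depend on $f$ and $s$.

The undamped method is $2\cos\phi\;x_k-x_{k+1}-x_{k-1}=s\nabla\ell(x_k)$. On $n$-periodic sequences this is equivalent to $x=s\,G*\nabla\ell(x)$, where $*$ is cyclic convolution and
\[
G_k=-\frac{\cos(\phi(k-n/2))}{2\sin\phi\,\sin(n\phi/2)},\qquad 0\le k\le n.
\]
This kernel is even, and
\begin{equation}\label{eq:green}
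G_0=\frac{\cot(\alpha/2)}{2\sin\phi}\gtrsim\frac1\alpha,\qquad \sum_{k=0}^{n-1}|G_k|\lesssim\frac n\alpha\lesssim\frac1{\alpha^2}.
\end{equation}
For signs $\sigma_{ik}=\pm1$, put $g_k=\sum_i(m_i+\sigma_{ik}w_i)a_i$. Choose the signs to maximize $\sum_k\langle g_k,(G*g)_k\rangle$. Flipping $\sigma_{ik}$ changes this sum by $-4\sigma_{ik}w_i\langle a_i,(G*g)_k\rangle+4w_i^2|a_i|^2G_0$, which cannot be positive. Thus $x^0=s\,G*g$ satisfies
\[
\sigma_{ik}\langle a_i,x_k^0\rangle\ge sw_i|a_i|^2G_0\gtrsim1/\alpha\qquad\text{for all }i,k.
\]

\noindent\textbf{Step 2. A stable cycle of the undamped method.}\\
Consider the ball of radius $c/\alpha$ about $x^0$ in the maximum norm, with $c>0$ small. On this ball we still have $\sigma_{ik}\langle a_i,x_k\rangle\gtrsim1/\alpha$. Hence $\nabla\ell(x_k)=g_k+o(\alpha)$ and $\nabla^2\ell(x_k)=o(\alpha^2)$, uniformly. By \eqref{eq:green}, the map $x\mapsto s\,G*\nabla\ell(x)$ is a contraction of the ball for large $n$. Its fixed point $(c_k)$ has $\min_k|c_k|\gtrs1/\alpha$, so it is a cycle that stays as far from $x^*$ as we wish.

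Let $J_0(a,b)=(b,2\cos\phi\;b-a)$. It preserves the positive definite form $q_0(a,b)=|a|^2-2\cos\phi\langle a,b\rangle+|b|^2$, and $\sin\phi\;J_0^n=\sin(n\phi)J_0-\sin((n-1)\phi)I$. Therefore
\[
[e,J_0^ne]=\frac{\sin\alpha}{\sin\phi}\,q_0(e).
\]
The derivative $M$ of $n$ undamped steps along $(c_k)$ is a product of $n\lesssim1/\alpha$ matrices $J_0+o(\alpha^2)$. So $M=J_0^n+o(\alpha)$, and $Q_M$ is positive definite for large $n$. In particular, $1$ is not an eigenvalue of $M$. Fix such an $n$, and let constants depend on it from now on.

By the implicit function theorem the cycle persists for constant $\beta$ near $1$. The associated form stays positive definite, and by \eqref{eq:form} it contracts by $\beta^n$ in each period. This proves (b).

\medskip\noindent\textbf{Step 3. Capture under vanishing friction.}\\
Since $1$ is not an eigenvalue of $M$, the operator $(\mathcal Le)_k=e_{k+1}-2e_k+e_{k-1}+s\nabla^2f(c_k)e_k$ is invertible on $n$-periodic sequences. Substitute $y_k=c_k+c_k'/k+c_k''/k^2$ into the explicit-implicit method, with $c'$ and $c''$ periodic. The terms of order $1/k$ give $(\mathcal Lc')_k=-3(c_k-c_{k-1})$. Those of order $1/k^2$ prescribe $\mathcal Lc''$ in terms of $c$ and $c'$. With these choices, $y_k$ solves the recursion up to $O(k^{-3})$.

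Let $e_j$ be the difference between the states of a trajectory and of $y$ at time $k=jn$. For $|e_j|\le1$,
\[
e_{j+1}=M_je_j+O(|e_j|^2+j^{-3}),\qquad M_j=M+M'/j+O(j^{-2}),
\]
where $M_j$ is the product of the derivatives of the $n$ steps along $y$, and $M'$ is a fixed matrix. For large $j$, the norms $|e|_j=Q_{M_j}(e)^{1/2}$ are uniformly equivalent to $|e|$, and $|e|_{j+1}=(1+O(j^{-2}))|e|_j$. The momenta in block $j$ have product $1-3/j+O(j^{-2})$. So \eqref{eq:form} gives a constant $K\ge1$ with
\[
|e_{j+1}|_{j+1}\le\Big(1-\frac3{2j}+\frac K{j^2}\Big)|e_j|_j+K|e_j|_j^2+\frac K{j^3}.
\]
For large $j$, the inequality $|e_j|_j<1/(4Kj)$ therefore passes from $j$ to $j+1$. Once it holds, $x_k-c_k\to0$.

The states that satisfy this inequality at time $jn$ form an open set of volume $\gtrsim j^{-2d}$. The map from the initial state to the state at that time is a diffeomorphism with Jacobian determinant $\prod_{4\le k<jn}\beta_k^d\asymp j^{-3d}$. The preimage is open and has volume $\gtrsim j^d$. Taking the union over $j$ proves (a).
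\end{proof}

\section{Discussion}
Linearization at the minimizer cannot detect the failures found here. They come from resonance between the time grid and a nonlinear oscillation, which lets the discretization return the energy that friction removes. A smaller step weakens this effect, but the friction $3/k$ eventually falls below any fixed level.

Our results are consistent with the known positive ones. Those keep the friction large relative to the step, as in the condition $sL<2(1-\beta)$ of \cite{gfj}, or choose the parameters for a bounded set of initial states \cite{mj,orv2}. On the line, Theorem \ref{thm:main}(a) shows that some restriction beyond a small step is necessary for every non-quadratic objective in $\cF_1$.

Three questions remain. First, our initial states may have nonzero velocity, and we do not bound their size. We make no claim about trajectories started at rest. Second, we do not know whether Theorem \ref{thm:main}(b) holds without analyticity. Third, we do not know whether every individual non-quadratic $f\in\cF_d$ with $d\ge2$ is a counterexample without a preconditioner and a linear term.

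\appendix
\section{Proof of Proposition \ref{prop:gap}}\label{app}
Suppose that $f$ has no gap of any order $n\ge n_0$, where we may take $n_0$ large in terms of $\mu$ and $L$. We show that $f''$ is constant. Implied constants depend only on $\mu$ and $L$, and from Section \ref{sec:two} onward also on $n_0$.

For $(u,\tau)\in\cD$, let $x_0,x_1,\dots$ be the positions along the orbit of $u$ under $F_h$, where $nh=T(H(u))+\tau$. Define the discrete energy
\[
\cE_n(u,\tau)=\frac1n\sum_{k=0}^{n-1}\Big[\frac{(x_{k+1}-x_k)^2}{2h^2}+f(x_k)\Big]=H(u)\big(1+O(1/n)\big).
\]
This function is locally Lipschitz on the three-dimensional set $\cD$. By the coarea formula, for almost every $E>0$ all the sets $\{\cE_n=E\}$ have locally finite two-dimensional Hausdorff measure. Call these energies \emph{regular}.

Replacing $f$ by $f_E(y)=f(\sqrt E\,y)/E$ rescales all orbits. It preserves the class $\cF_1$ and the absence of gaps, and it turns the energy $E$ into $1$. We may therefore assume that $1$ is regular, since our constants do not otherwise depend on $f$.

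Let $X$ solve $\ddot X=-f'(X)$ with $X(0)=0$ and $\dot X(0)=\sqrt2$, and let $T=T(1)$. Define the bounded, continuous, $T$-periodic functions
\[
g=f'(X),\qquad q=\dot g=f''(X)\dot X,\qquad w=\frac{d^2}{dt^2}f(X)=f''(X)\dot X^2-g^2.
\]
A hat denotes Fourier coefficients for the period $T$. We also put
\[
\omega_N=\frac1N+\sup_{|y|\le T/N}\|q(\cdot+y)-q\|_{L^2(0,T)}\lesssim1.
\]

\subsection{A Continuum of Cycles with Equal Action}
Fix $n\ge n_0$ and let $h_0=T/n$. For a phase $\theta$, write $t_k=\theta+kh_0$ and $X_k^\theta=X(t_k)$. For an $n$-periodic sequence $x$ and $h>0$, the action is
\[
S(x,h)=\sum_{k=0}^{n-1}\Big[\frac{(x_{k+1}-x_k)^2}{2h}-hf(x_k)+h\Big].
\]
Its critical points are the periodic trajectories of $F_h$ with discrete energy $1$.

\begin{claim}\label{cl:cont}
There is a number $S_*$ with the following property. For every $\theta\in[0,h_0]$, some critical point $(x,h)$ satisfies $S(x,h)=S_*$ and
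\begin{equation}\label{eq:rough}
x_0=X(\theta),\qquad \max_k|x_k-X_k^\theta|+|h/h_0-1|\lesssim1/n.
\end{equation}
\end{claim}
\begin{proof}
By Proposition \ref{prop:signs}, the relatively closed set $Z_n$ misses the faces $\tau=\pm\tau_0$. Since there is no gap, these faces lie in different components of $\cD\setminus Z_n$. Let $\chi=-\operatorname{dist}(\cdot,Z_n)$ on the component that contains the lower face, and $\chi=\operatorname{dist}(\cdot,Z_n)$ elsewhere. Then $\chi$ is continuous, and its zero set is $Z_n$.

Put $u=(X(\theta),v)$, and consider $(\cE_n-1,\chi)$ on the box $(v,\tau)\in[1,2]\times[-\tau_0,\tau_0]$. We have $\cE_n<1$ at $v=1$ and $\cE_n>1$ at $v=2$. Browder's theorem gives a compact connected set of zeros on which $\theta$ takes every value in $[0,h_0]$. The map $(u,\tau)\mapsto(x,h)$ is locally Lipschitz, and the energy $1$ is regular. So we obtain a compact connected set $\mathcal C$ of critical points of $S$ with finite two-dimensional Hausdorff measure.

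For $\zeta,\zeta'\in\mathcal C$, the function $\psi(t)=S(\zeta+t(\zeta'-\zeta))$ has $\psi'(0)=\psi'(1)=0$. Since $S$ is $C^2$,
\[
S(\zeta')-S(\zeta)=\int_0^1(\tfrac12-t)\big(\psi''(t)-\psi''(0)\big)dt=o(|\zeta'-\zeta|^2)
\]
uniformly on $\mathcal C$. Cover $\mathcal C$ by arbitrarily small sets whose squared diameters have a bounded sum. It follows that $S(\mathcal C)$ has measure zero. Being connected, it is a single point.

Finally, $\cE_n=1$ gives $H(u)=1+O(1/n)$, and hence $v=\dot X(\theta)+O(1/n)$. Proposition \ref{prop:signs}(c) and the bound on $T'$ give $nh=T+O(1/n)$. The $O(1/n)$ error bound for $F_h^k$ now yields \eqref{eq:rough}.
\end{proof}

\subsection{How Far Are These Cycles from the ODE?}
The bound \eqref{eq:rough} is too weak, and we improve it next. For $n$-periodic sequences, let
\[
De_k=\frac{e_{k+1}-e_k}{h_0},\qquad D^2e_k=\frac{e_{k+1}-2e_k+e_{k-1}}{h_0^2},\qquad \|e\|^2=h_0\sum_{k=0}^{n-1}e_k^2.
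\]
With the kernel $K(y)=h_0^{-1}(1-|y|/h_0)_+$, we have $D^2X_k^\theta=-(K*g)(t_k)$. The sampling error is $r=g-K*g$. Let $\rho_n$ be the least number such that
\begin{equation}\label{eq:rho}
\Big|h_0\sum_{k=0}^{n-1}r(\theta+kh_0)\psi_k\Big|\le\rho_n\big(\|\psi\|+\|D\psi\|\big)
\end{equation}
for all $n$-periodic $\psi$ and \emph{all} real $\theta$.

\begin{claim}\label{cl:close}
Let a critical point $(x,h)$ satisfy \eqref{eq:rough} with $\theta\in[0,h_0]$. Put $e=x-X^\theta$, $\sigma=h^2/h_0^2-1$ and $\eps=\max_k|e_k|+|\sigma|$. Then $\eps+\|De\|\lesssim\rho_n+n^{-2}$.
\end{claim}
\begin{proof}
Subtracting the equations for $x$ and $X^\theta$ gives
\begin{equation}\label{eq:err}
-D^2e_k=\big(f'(x_k)-g(t_k)\big)+\sigma f'(x_k)+r(t_k).
\end{equation}
Multiplying by $e_k$ and summing shows that $\|De\|\lesssim\eps+\rho_n$. It remains to bound $\eps$.

Suppose that no bound holds uniformly over $\cF_1$ and all large $n$. Then there is a sequence of functions and critical points with $n\to\infty$ and $(\rho_n+n^{-2})/\eps\to0$. Along it, $\theta\to0$ and, by \eqref{eq:rough}, $\eps\to0$. View sequences as functions of $t$ by interpolation at the points $t_k$. After passing to a subsequence we have the following limits, for which we keep the letters $T$, $X$ and $g$.
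\begin{itemize}
\item The periods converge, the orbits converge locally in $C^2$, and $f''(X)$ converges weak-$*$ to a bounded function $\kappa$. In the limit, $g=-\ddot X$ and $\dot g=\kappa\dot X$. Thus $\dot X$ is a nonzero solution of $\ddot y+\kappa y=0$, and its zeros are isolated.
\item The ratio $\sigma/\eps$ converges to some $\bar\sigma$. The ratio $e/\eps$ converges locally uniformly, and weakly in $H^1_{\rm loc}$, to a $T$-periodic function $\xi$. We have $\xi(0)=0$ and $\max|\xi|+|\bar\sigma|=1$.
\item The bounded sequence $m_k=(f'(x_k)-g(t_k))/\eps$ converges weak-$*$ to a function $m$.
\end{itemize}

We first show that $m=\kappa\xi$. This needs an argument, since $f''$ may oscillate on scales finer than the grid. For any constant $c$, the Lipschitz bound on $f'$ gives
\begin{equation}\label{eq:shift}
\Big|m_k-\frac{g(t_k+c\eps)-g(t_k)}{\eps}\Big|\le L\Big|\frac{e_k}\eps-c\dot X(t_k)\Big|+O(c^2\eps).
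\end{equation}
Pair the difference quotient in \eqref{eq:shift} with a smooth, compactly supported $\psi$. Apply \eqref{eq:rho} to the periodization of $\psi(t_k)$, at the two phases $\theta$ and $\theta+c\eps$. This lets us replace $g$ by $K*g$ at a cost $O(\rho_n/\eps)\to0$. The pairing then equals
\[
\int\tilde\psi(t)\,\frac{g(t+c\eps)-g(t)}{\eps}\,dt,
\]
where $\tilde\psi$ is the piecewise linear interpolant of $\psi$. The quotient is bounded and tends to $c\dot g$ as a distribution, so this integral tends to $c\int\psi\,\kappa\dot X$. Passing to the limit in \eqref{eq:shift}, we get
\[
|m-c\kappa\dot X|\le L|\xi-c\dot X|\quad\text{almost everywhere, for all rational }c.
\]
Letting $c\to\xi(t)/\dot X(t)$ proves that $m=\kappa\xi$ almost everywhere. Dividing \eqref{eq:err} by $\eps$ now gives
\begin{equation}\label{eq:lin}
\ddot\xi+\kappa\xi+\bar\sigma g=0.
\end{equation}

Next we use the energy. The discrete energy of $(X^\theta,h_0)$ is $1+O(n^{-2})$. Indeed, $f(X)$ has a bounded second derivative, and $(DX_k^\theta)^2$ differs by $O(h_0^2)$ from the mean of $\dot X^2$ on $[t_k,t_{k+1}]$. The discrete energy of $(x,h)$ is exactly $1$. Subtracting the two and dividing by $\eps$, we find in the limit
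\[
\int_0^T\big(\dot X\dot\xi+g\xi-\tfrac12\bar\sigma\dot X^2\big)dt=0.
\]
By \eqref{eq:lin} the integrand has derivative zero, so it vanishes identically. At $t=0$ this gives $\dot\xi(0)=\bar\sigma\dot X(0)/2$. Uniqueness for \eqref{eq:lin} then forces $\xi(t)=\bar\sigma t\dot X(t)/2$. Since $\xi(T)=0$ and $\dot X(T)=\sqrt2$, we get $\bar\sigma=0$ and $\xi=0$. This contradicts $\max|\xi|+|\bar\sigma|=1$.
\end{proof}

\subsection{An Inequality for Fourier Coefficients}
\begin{claim}\label{cl:fourier}
For all $N\ge n_0$, $\displaystyle\sum_{N\le n<2N}|\hat w(n)|\lesssim\omega_N\log^2N$.
\end{claim}
\begin{proof}
The second derivative of $S$ at $(x,h)$ in a direction $(e,\eta)$ is
\[
\sum_k\Big[\frac1h\Big(e_{k+1}-e_k-\frac\eta h(x_{k+1}-x_k)\Big)^2-hf''(x_k)e_k^2-2\eta f'(x_k)e_k\Big].
\]
Along the segment from the critical point of Claim \ref{cl:cont} to $(X^\theta,h_0)$, this is $O(\|De\|^2+\eps^2)$. Taylor's formula and Claim \ref{cl:close} give
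\begin{equation}\label{eq:flat}
|S(X^\theta,h_0)-S_*|\lesssim\rho_n^2+n^{-4}.
\end{equation}
This holds for all $\theta$, because the left side has period $h_0$.

We have $S(X^\theta,h_0)=T+h_0\sum_k\Lambda(\theta+kh_0)$, where
\begin{align*}
\Lambda(t)&=\frac12\Big(\frac{X(t+h_0)-X(t)}{h_0}\Big)^2-f(X(t))\\
&=\frac1{2h_0}\int_0^{h_0}\dot X(t+y)^2dy-\frac1{4h_0^2}\int_0^{h_0}\!\!\int_0^{h_0}\Big(\int_y^{y'}g(t+a)\,da\Big)^2dy\,dy'-f(X(t)).
\end{align*}
The $n$th Fourier coefficient of $\theta\mapsto S(X^\theta,h_0)$ is $T\hat\Lambda(n)$. The first term in the last line is an average over a window of length $T/n$, so its $n$th coefficient vanishes. The second is a superposition, of total weight $O(n^{-2})$, of products $g(t+a)g(t+b)$. Under a shift by $T/(2n)$, the derivative of such a product changes by $O(\omega_n)$ in $L^2$. The $n$th coefficient of the product is therefore $O(\omega_n/n)$. Since $w$ is the second derivative of $f(X)$, \eqref{eq:flat} gives
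\begin{equation}\label{eq:single}
|\hat w(n)|\lesssim n^2\rho_n^2+\omega_n/n.
\end{equation}

It remains to sum $n^2\rho_n^2$. Convolution with $K$ has multiplier $\sin^2(\pi m/n)/(\pi m/n)^2$. Thus $\hat r(0)=0$, and
\[
|\hat r(m)|\lesssim\min\big(|m|/n^2,\ 1/|m|\big)\,|\hat q(m)|\qquad(m\ne0).
\]
For every $\theta$, the $j$th discrete Fourier coefficient of the samples $r(t_k)$ is at most $\sum_{a\in\mathbb Z}|\hat r(an+j)|$ in absolute value. By Parseval's identity and the Cauchy-Schwarz inequality,
\[
n^2\rho_n^2\lesssim\frac1{n^2}+\sum_{|j|\le n/2}\frac{b_{n,j}^2}{1+j^2},\qquad b_{n,j}=\sum_{a\ne0}\frac{|\hat q(an+j)|}{|a|}.
\]
Fix $j$, and let $n$ range over $[N,2N)$ with $|j|\le n/2$. All frequencies in $b_{n,j}$ have absolute value at least $N/2$. Averaging $\|q(\cdot+y)-q\|_{L^2}^2$ over $y\in[0,T/N]$ shows that $\sum_{|m|\ge N/2}|\hat q(m)|^2\lesssim\omega_N^2$. By Minkowski's inequality, the terms with $|a|\le N^2$ contribute $O(\omega_N\log N)$ to the $\ell^2$ norm in $n$ of $b_{n,j}$. By the Cauchy-Schwarz inequality, the remaining terms contribute $O(1/N)$ to each $b_{n,j}$. Hence
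\[
\sum_{N\le n<2N}n^2\rho_n^2\lesssim\omega_N^2\log^2N+1/N\lesssim\omega_N\log^2N.
\]
Summing \eqref{eq:single} finishes the proof.
\end{proof}

\subsection{Comparing Two Energies}\label{sec:two}
Claim \ref{cl:fourier} still allows $f''$ to oscillate rapidly in step with one orbit. It cannot do so for two orbits at once.

\begin{claim}\label{cl:decay}
For all $n\ge2$, $|\hat w(n)|\lesssim n^{-1/3}\log^3n$.
\end{claim}
\begin{proof}
Choose a regular energy $E'\in[2,3]$. Let $Y$ be its orbit, $T_Y$ its period, and $w_Y$ the second derivative of $f(Y)$. Claim \ref{cl:fourier} applies to $Y$ after rescaling. With Fourier coefficients taken for the period $T_Y$, it gives
\begin{equation}\label{eq:wiener}
\sum_{|m|\le M}|\hat w_Y(m)|\lesssim\log^3M\qquad(M\ge2).
\end{equation}
Define $\vartheta(t)$ by $Y(\vartheta(t))=X(t)$, using a fixed increasing branch of $Y$. Then
\[
\dot\vartheta=\frac{\dot X}{\sqrt{\dot X^2+2(E'-1)}},\qquad w=\dot\vartheta^2\,w_Y(\vartheta)+(\dot\vartheta^2-1)g^2.
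\]
The last term is Lipschitz, so it contributes $O(1/n)$ to $\hat w(n)$. In the other term we expand $w_Y$ in its Fourier series. Convergence in $L^2$ suffices for this, by the change of variables $t\mapsto\vartheta$. We are led to the integrals
\[
I_{m,n}=\int_0^T\dot\vartheta^2e^{i\Phi}\,dt,\qquad \Phi(t)=2\pi\Big(\frac{m\vartheta(t)}{T_Y}-\frac{nt}T\Big).
\]

We show that $|I_{m,n}|\lesssim M^{-1/3}$, where $M=\max(|m|,n)$. The function $\dot X$ has two monotone pieces in a period, and $|\ddot X|\ge\mu|X|$. Also, the set $\{|X|\le\lambda\}$ has measure $O(\lambda)$. It follows that $\dot X$ spends time $O(\sqrt\lambda)$ per period in any interval of length $\lambda$. The same is true of $\dot\vartheta$, which is an increasing bi-Lipschitz function of $\dot X$.

If $|m|\le cn$ for a small constant $c$, then $|\dot\Phi|\gtrsim M$ everywhere. Otherwise $|m|\gtrsim M$. In both cases the set $\{|\dot\Phi|\le M^{1/3}\}$ has measure $O(M^{-1/3})$. Its complement consists of a bounded number of intervals on which $\dot\Phi$ is monotone. Since $\dot\vartheta^2$ is Lipschitz, integration by parts bounds the integral over each of them by $O(M^{-1/3})$. This proves the bound on $I_{m,n}$, and so
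\[
|\hat w(n)|\lesssim\frac1n+\sum_m\frac{|\hat w_Y(m)|}{\max(|m|,n)^{1/3}}.
\]
Summing dyadically with \eqref{eq:wiener} proves the claim.
\end{proof}

\subsection{Letting the Energy Grow}
Claims \ref{cl:fourier} and \ref{cl:decay}, with $\omega_N\lesssim1$, give
\[
\sum_{N\le n<2N}|\hat w(n)|^2\lesssim N^{-1/3}\log^5N\lesssim N^{-1/4}.
\]
By Parseval's identity, $\|w(\cdot+y)-w\|_{L^2}\lesssim|y|^{1/8}$ for $|y|\le T$. Since $f''$ is bounded and $\dot X$ and $g$ are Lipschitz, we have pointwise
\[
|q(t+y)-q(t)|^2\lesssim\big|f''(X(t+y))-f''(X(t))\big|\,\dot X(t)^2+y^2\lesssim|w(t+y)-w(t)|+|y|.
\]
Integrating in $t$ gives $\omega_N\lesssim N^{-1/16}$. A second use of Claim \ref{cl:fourier} now gives
\[
\sum_{N\le n<2N}|\hat w(n)|\lesssim N^{-1/17}.
\]
The Fourier series of the real, continuous function $w$ therefore converges absolutely, and $|w(t)-w(0)|\lesssim|t|^{1/17}$. On an interval about $t=0$ whose length depends only on $\mu$ and $L$, we have $\dot X\ge1$ and $f''(X)=(w+g^2)/\dot X^2$. Hence $|f''(y)-f''(0)|\lesssim|y|^{1/17}$ for $|y|\le c(\mu,L)$.

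This estimate holds for the rescaled function $f_E$ at every regular energy $E$, with the same constants. In terms of the original function, it says that
\[
|f''(x)-f''(0)|\lesssim\big(|x|/\sqrt E\big)^{1/17}\qquad\text{whenever }|x|\le c\sqrt E.
\]
Fix $x$ and let $E\to\infty$ through regular energies. We conclude that $f''(x)=f''(0)$ for all $x$, so $f$ is quadratic. \qed

\end{document}
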